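# The Existence of a Representation Theorem for Relative Likelihood Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern lifted a partial order on worlds to a likelihood order on sets of worlds, axiomatized the resulting logic, and showed that one more postulate accounts for totality. We ask how far this match between postulates and properties of the order extends. Over finite orders, every postulate corresponds to a first-order property, which can be computed from it. Nevertheless, it is undecidable whether a postulate, added to Halpern's axioms, is sound and complete for any class of orders, even if the postulate follows from totality. It is also undecidable whether the orders omitting a given finite list of finite suborders have a finitely axiomatizable logic. For classes of finite orders, these problems are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively. We also show that the finite orders without two incomparable chains, of $a$ and $b$ worlds, have a finitely axiomatizable logic exactly when $a+b\le 4$. As in Halpern's paper, formulas are unnested and different worlds may have the same truth assignment.

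## 1 INTRODUCTION

A *preferential structure* is a set of worlds, each carrying a truth assignment, with an order that says which worlds are more likely than which. Following Lewis [1973], Halpern [1997] uses the order to interpret $\varphi\gg\psi$, read "$\varphi$ is more likely than $\psi$". In a finite structure, this holds if $\varphi$ is true somewhere and every $\psi$-world has a $\varphi$-world above it. Halpern proves that a system AX captures the logic of partial orders, and that one further postulate, modularity, captures that of total preorders.

Much work on preferential reasoning seeks further theorems of this form. One proposes a postulate and looks for the class of orders it describes, or proposes a class of orders and looks for its postulates. A successful match is a *representation theorem*. Such theorems have been found one at a time, and it is natural to want a general method.

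We show that one part of the task can be mechanized. From any postulate one can compute a first-order sentence defining the finite orders in which it is valid (Theorem 3.2). The remaining part, completeness, cannot be mechanized in either direction. Our main result (Theorem 6.1 and Corollary 6.2) is that no algorithm answers either of these questions.

1. Given a postulate $\alpha$, is AX together with $\alpha$ sound and complete for some class of orders?
2. Given a finite set of finite orders, is the logic of the orders that contain none of them finitely axiomatizable?

In the first question the class need not be definable in any way. We require only that it constrain the order, and not the truth assignments. Both results hold whether or not infinite orders are admitted, and all the logics in the reduction lie between Halpern's two systems.

The obstacle already appears for simple properties. Linear orders, total preorders, interval orders, and semitransitive orders are each obtained by forbidding two incomparable chains of given lengths. Over finite orders, these four turn out to be the only conditions of that form with a finitely axiomatizable logic (Theorem 4.1).

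The undecidability does not come from deduction, since provability from a given postulate is decidable. It comes from a feature of partial orders that Halpern isolates in his Example 3.3: a representation may need several worlds with one truth assignment. The likelihood order can then force a world to lie below one of two such duplicates without saying which. Building an order requires making all these choices together, and we arrange for their consistency to depend on a computation.

Section 2 sets up the semantics, and Section 3 proves the first-order correspondence. Section 4 treats two chains. Section 5 gives a way of writing postulates, which Section 6 uses for the main result. Section 7 discusses related work, and Section 8 concludes.

## 2 FROM ORDERS ON WORLDS TO ANTIMATROIDS

An *order* is a possibly empty set of worlds with an irreflexive transitive relation $\succ$. (Only the strict part of Halpern's preorder affects his logic.) If $v\succ w$, then $v$ is *above* $w$. The set ${\uparrow}w$ consists of $w$ and the worlds above it, and an *upset* is a union of such sets. Suborders are always induced. An order is *$\mathcal N$-free* if it has no suborder isomorphic to a member of $\mathcal N$.

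Write $U\succ^*V$ if $U\ne\emptyset$ and every $v\in V$ has some $u\in U$ above it that has no member of $V$ above it. Formulas are Boolean combinations of expressions $\varphi\gg\psi$, with $\varphi,\psi$ propositional, and $\gg$ is interpreted by $\succ^*$. A formula is *valid* in an order if it holds under every assignment of sets of worlds to the primitive propositions. The formula $K\varphi$, short for $\neg(\neg\varphi\gg\mathit{false})$, says that $\varphi$ holds everywhere.

AX consists of propositional reasoning, $K\varphi$ for tautologies $\varphi$, and the schemes

- $\neg(\varphi\gg\varphi)$,
- $(\varphi_1\vee\varphi_2\gg\varphi_3)\wedge(\varphi_1\vee\varphi_3\gg\varphi_2)\Rightarrow(\varphi_1\gg\varphi_2\vee\varphi_3)$,
- $K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$.

An order is *modular* if $u\succ v$ implies that every $w$ satisfies $u\succ w$ or $w\succ v$. These are the strict parts of total preorders. The system $\mathrm{AX}^M$ adds the same condition on $\gg$. We use two facts from [Halpern 1997].

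**H1.** AX is sound for all orders, and every AX-consistent formula is satisfiable in a finite order (Theorem 3.1, with Proposition 2.5(c) and Theorem 2.10(b) for finiteness).

**H2.** $\mathrm{AX}^M$ is sound and complete for modular orders, and a formula satisfiable in a modular order is satisfiable in a finite modular order (Lemma 2.6, Theorem 3.2, Proposition 3.4).

**Definition 2.1:** A *postulate* is a formula $\alpha$, and $\mathrm{AX}+\alpha$ is AX with all substitution instances of $\alpha$. The *logic* of a class of orders is the set of formulas valid in all its members. We say that $\alpha$ *axiomatizes* the class if this logic is the set of theorems of $\mathrm{AX}+\alpha$. A class is *finitely axiomatizable* if some postulate axiomatizes it. A postulate is *representable* if it axiomatizes some class of orders, and *finitely representable* if it axiomatizes some class of finite orders. ∎

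We need to describe what remains of an order when duplicate worlds are identified. Let $f$ map a finite order $P$ onto a set $E$ of *atoms*, and call the images of upsets *feasible*. The set $E$ with its feasible sets is an *antimatroid*, denoted $f(P)$. We identify a finite order with the antimatroid of its upsets.

If $f$ is a partial map on the atoms of an antimatroid $G$, the images of the feasible sets form a *minor* $f(G)$. This is again an antimatroid, because the upsets of a suborder are the traces of upsets. If $f$ is total, $f(G)$ is a *quotient*. A *cover* of $G$ is a finite order with quotient $G$.

In an antimatroid we interpret $\gg$ by
$$U\rhd V\quad\text{iff}\quad U\neq\emptyset\text{ and every feasible set that meets }V\text{ meets }U\setminus V .$$
Put $s(n)=2^n(n+1)^n$.

**Lemma 2.2:** *Let $P$ have no infinite ascending chain, and let $f$ map $P$ onto a set of $n$ atoms.*

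*(a) Some suborder $S$ with $|S|\le s(n)$ has the same images of upsets as $P$, and satisfies $f(S\cap{\uparrow}w)=f({\uparrow}w)$ for all $w\in S$.*

*(b) In the resulting antimatroid, $U\rhd V$ iff $f^{-1}U\succ^*f^{-1}V$ in $P$.*

**Proof:** (a) Start with one world $w$ for each of the at most $2^n$ values of $f({\uparrow}w)$. Whenever $w$ has been chosen and $a\in f({\uparrow}w)\setminus\{f(w)\}$, choose a maximal element of $f^{-1}(a)$ above $w$. Along a sequence of such successive choices, the added worlds have distinct images. So each starting world contributes at most $1+n+\dots+n^n\le(n+1)^n$ worlds. The required equalities hold by construction.

(b) Both sides require $U\neq\emptyset$. For $v\in f^{-1}V$, let $v'\in{\uparrow}v$ be maximal in $f^{-1}V$. If $U\rhd V$, then $f({\uparrow}v')$ meets $U\setminus V$. This gives a world of $f^{-1}U$ above $v'$, and no world of $f^{-1}V$ is above that world. Conversely, if $f^{-1}U\succ^*f^{-1}V$, some $u\succ v'$ has $f(u)\in U\setminus V$, and $u$ belongs to every upset containing $v$. ∎

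By (a), the antimatroids on $n$ atoms can be listed effectively. From the definition, $U\rhd V$ holds in a minor $f(G)$ iff $f^{-1}U\rhd f^{-1}V$ holds in $G$. In particular, validity passes to quotients.

The relation $\rhd$ determines the antimatroid, since $X$ is feasible iff no $a\in X$ satisfies $E\setminus X\rhd\{a\}$. Given $G$, take a proposition $p_a$ for each atom, and put $p_U=\bigvee_{a\in U}p_a$. Let $\delta_G$ say that the $p_a$ are pairwise disjoint and that $p_U\gg p_V$ holds for exactly the pairs with $U\rhd V$. Then $\delta_G$ is satisfiable in an antimatroid iff $G$ is one of its minors, and $\delta_G\wedge Kp_E$ is satisfiable iff $G$ is one of its quotients.

Part (b) of the next result shows that completeness amounts to a representation theorem in the usual sense.

**Proposition 2.3:** *Let $\mathcal C$ be a class of finite orders.*

*(a) A formula is provable in $\mathrm{AX}+\alpha$ iff it is valid in every antimatroid that validates $\alpha$. This is decidable, uniformly in $\alpha$.*

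*(b) $\alpha$ axiomatizes $\mathcal C$ iff the antimatroids validating $\alpha$ are exactly those with a cover in $\mathcal C$.*

*(c) Suppose that, for arbitrarily large $n$, some antimatroid has no cover in $\mathcal C$, but acquires one when any two of $n$ specified atoms are identified. Then $\mathcal C$ is not finitely axiomatizable.*

**Proof:** (a) Soundness follows from H1. Suppose that $\varphi$ is unprovable and has $k$ primitive propositions. Fix a formula defining each set of truth assignments to them, and let $\beta$ be the conjunction of all instances of $\alpha$ made from these formulas. By H1, $\beta\wedge\neg\varphi$ holds in a finite structure. Mapping each world to its truth assignment gives an antimatroid with at most $2^k$ atoms that validates $\alpha$ and refutes $\varphi$. The bound gives decidability.

(b) The "if" direction follows from (a), since validity passes to quotients. Conversely, let $\alpha$ axiomatize $\mathcal C$. Quotients of members of $\mathcal C$ validate $\alpha$. If $G$ validates $\alpha$, then $\neg(\delta_G\wedge Kp_E)$ is unprovable. So it fails in a member of $\mathcal C$, which covers $G$.

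(c) Let $\alpha$ be valid in $\mathcal C$ and have $k$ primitive propositions. Take such an antimatroid $G$ with $n>2^k$. Every assignment treats two of the specified atoms alike, so it comes from a quotient that validates $\alpha$. Hence $G$ validates $\alpha$, and by (b), $\alpha$ does not axiomatize $\mathcal C$. ∎

We shall build covers from the following pieces. A *cone* with *root* $a$ is a minimal feasible set containing $a$. In a finite order, the cones are the sets ${\uparrow}w$. Every feasible set is a union of cones.

Every nonempty feasible set $X$ has an atom whose removal leaves a feasible set: in a cover, take a minimal upset with image $X$ and delete a minimal world. If $X$ is a cone, this atom must be its root. So a cone has only one root, and the set $X^-$ obtained by removing it is feasible.

**Lemma 2.4:**

*(a) Every cone of a minor $f(G)$ is the image of a cone of $G$, with root mapped to root.*

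*(b) Let $f$ be total and let $X$ be a cone of $G$ with root $a$. If $X$ and $\{a\}$ are unions of fibres of $f$, then $f(X)$ is a cone with root $f(a)$.*

**Proof:** (a) Write the cone as $f(Y)$ with $Y$ feasible. Choose $a\in Y$ mapped to its root, and a cone $X\subseteq Y$ with root $a$. Minimality gives $f(X)=f(Y)$.

(b) If $Y$ is feasible and $f(a)\in f(Y)\subseteq f(X)$, then $a\in Y\subseteq X$, so $Y=X$. ∎

Two covers are always available. The worlds of the *inclusion cover* are the cones, with $Y$ above $X$ iff $Y\subsetneq X$, and each cone is mapped to its root. The *chain cover* is a disjoint union of chains, one for each cone. Each chain lists its cone so that all upper segments are feasible.

## 3 FROM POSTULATES TO PROPERTIES OF ORDERS

Validity in an order quantifies over sets of worlds. For finite orders, this quantifier can be eliminated.

Let $S$ be a suborder of a finite order $P$, and let $g$ map $S$ onto a set of atoms. Call $(S,g)$ *extendable* if for every maximal world $z$ of $P$ there is an atom $c(z)$ such that

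- $\{c(z)\}$ is feasible in $g(S)$, and
- $c(z)\in g(S\cap{\uparrow}w)$ whenever $w\in S$ and $z\in{\uparrow}w$.

**Lemma 3.1:** *If $(S,g)$ is extendable, then $g(S)$ is a quotient of $P$. Every quotient of $P$ with $n$ atoms arises in this way with $|S|\le s(n)$.*

**Proof:** If a maximal world $z$ is in $S$, then necessarily $c(z)=g(z)$. Extend $g$ to a map $f$ on $P$ by sending each $x\notin S$ to $c(z)$, for some maximal $z\in{\uparrow}x$. For every upset $Z$,
$$f(Z)=g(S\cap Z)\cup\{c(z):z\in Z\text{ is maximal in }P\}.$$
This set is feasible in $g(S)$. When $Z={\uparrow}w$ with $w\in S$, it equals $g(S\cap Z)$. So $f(P)=g(S)$.

Conversely, given a quotient map $f$, take $S$ from Lemma 2.2(a) and put $c(z)=f(z)$. ∎

**Theorem 3.2:** *From a postulate $\alpha$ one can compute a first-order sentence about $\succ$ that holds in a finite order iff $\alpha$ is valid there. Moreover, given $\alpha$ and an antimatroid, one can decide whether the antimatroid has a cover that validates $\alpha$.*

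**Proof:** Let $\alpha$ have $k$ primitive propositions. It is not valid in $P$ iff it is not valid in some quotient with at most $2^k$ atoms. By Lemma 3.1, this happens iff $P$ contains an extendable copy of one of a computable finite list of pairs $(S,g)$. Extendability is first order, since it only restricts the sets $\{w\in S:z\in{\uparrow}w\}$ for maximal $z$.

For the second claim, suppose that $P$ validates $\alpha$ and $f(P)=G$ has $n$ atoms. Take $S$ from Lemma 2.2(a). Form $S'$ by adding one maximal world for each set $\{w\in S:z\in{\uparrow}w\}$ realized by a maximal $z$. We still have $f(S')=G$. The identity map on $S'$ is extendable: let $c(z)$ be $z$ if $z\in S'$, and its chosen representative otherwise. Thus $S'$ is a quotient of $P$ and validates $\alpha$. It therefore suffices to search through orders with at most $s(n)+2^{s(n)}$ worlds. ∎

## 4 ORDERS WITHOUT TWO INCOMPARABLE CHAINS

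Let $\mathbf a+\mathbf b$ consist of a chain of $a$ worlds and a chain of $b$ worlds, with no comparisons between them. Forbidding $\mathbf1+\mathbf1$, $\mathbf2+\mathbf1$, $\mathbf2+\mathbf2$, and $\mathbf3+\mathbf1$ gives the linear, modular, interval, and semitransitive orders, respectively. Two chains form a copy of $\mathbf a+\mathbf b$ iff the highest world of neither belongs to the cone of the lowest world of the other.

**Theorem 4.1:** *Let $a\ge b\ge1$. The class of finite orders with no suborder $\mathbf a+\mathbf b$ is finitely axiomatizable iff $a+b\le4$.*

**Proof:** Call the class $\mathcal C$, and first let $a+b\le4$. We claim that if the inclusion cover of $G$ contains $\mathbf a+\mathbf b$, then so does every cover $P$, say with map $f$. By Lemma 2.4(a), for each cone $X$ there is a world $w_X$, mapped to its root, with $f({\uparrow}w_X)=X$. Let $X$ and $W$ be the lowest members of the two chains of cones.

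Suppose that $a,b\le2$. If the chain at $X$ has one member, then $X\not\subseteq W$, so $w_X\notin{\uparrow}w_W$. If it has two, then $X^-\not\subseteq W$, so some world above $w_X$ is outside ${\uparrow}w_W$. The same holds with $X$ and $W$ exchanged, which gives the required chains.

For $\mathbf3+\mathbf1$, we have a cone $Y\subsetneq X$ with $Y^-\not\subseteq W$, and we have $W\not\subseteq X$. If $P$ omits $\mathbf3+\mathbf1$, then
$$v'\succ v\succ w_X\ \text{ and }\ u\notin{\uparrow}w_X\quad\text{imply}\quad v'\in{\uparrow}u .$$
This applies to $u=w_W$. It also applies to $u=w_Y$, because $w_Y\succ w_X$ would give $Y^-\subseteq W$. Choose $v\succ w_X$ mapped to the root of $Y$. All worlds above $v$ are then mapped into $Y\cap W$. By minimality $f({\uparrow}v)=Y$, so $Y^-\subseteq W$, a contradiction. This proves the claim.

Now suppose that $G$ has no cover in $\mathcal C$. Then at most four of its cones form $\mathbf a+\mathbf b$. Identify atoms that agree on membership in these cones and in the singletons of their roots. The quotient has at most $2^8$ atoms. By Lemma 2.4(b) and the claim, it has no cover in $\mathcal C$.

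Let $\alpha$ be the conjunction of $\neg\delta_H$ over all $H$ with at most $2^8$ atoms and no cover in $\mathcal C$. It is valid in $\mathcal C$, because $\mathcal C$ is closed under suborders. By Proposition 2.3(b), it axiomatizes $\mathcal C$.

Next let $a+b\ge5$, so that $a\ge3$. For $n\ge3$, consider the order generated by

- worlds $m_i\prec t_i$, for $1\le i\le n$;
- a chain $x_1\prec\dots\prec x_{a-2}$, below $m_1$ and below every $t_i$;
- a chain $u_1\prec\dots\prec u_{b-1}$, empty if $b=1$;
- worlds $y_i$, each below all the $u$'s and all $t_j$ with $j\ne i$.

Let $G$ be the quotient that identifies all the $m_i$ as one atom $m$. It is symmetric in the indices $1,\dots,n$.

In any cover, take the world $w_X$ for the cone $X$ with root $x_1$. It starts a chain whose images are $x_1,\dots,x_{a-2},m,t_i$, for some $i$. The world $w_Y$ for the cone $Y$ with root $y_i$ starts a chain with images $y_i,u_1,\dots,u_{b-1}$. Now $t_i\notin Y$, and no image of the second chain is in $X$. So the cover contains $\mathbf a+\mathbf b$.

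Identify two of the $t_i$, say $t_1$ and $t_2$. To cover the result, modify the displayed order by deleting $m_2$ and $t_2$ and putting every $y_i$ below $t_1$. If $b=1$, so that $a\ge4$, also put $x_1$ below every remaining $m_i$.

One chain of $a$ worlds is $x_1,\dots,x_{a-2},m_1,t_1$. Others exist only if $a=b$, and they all contain $u_1$. So a copy of $\mathbf a+\mathbf b$ must use the first chain. The only worlds incomparable with that chain are the $u$'s and, if $b\ge2$, the other $m_i$. They contain no chain of $b$ worlds. Thus the cover is in $\mathcal C$, and Proposition 2.3(c) applies. ∎

## 5 PATTERNS

For the main result we need a convenient way to write postulates. An atom $e$ is a *top* if $\{e\}$ is feasible. It is *deep* if there are two disjoint sets of atoms, neither containing $e$, each of which meets every feasible set containing $e$. In a finite order, the tops are the maximal worlds, and the deep worlds are those with at least two worlds above them.

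**Definition 5.1:** A *basic pattern* asserts that there are cones $X_1,\dots,X_q$ and atoms $e_1,\dots,e_p$ satisfying a finite list of conditions. For each $e_i$, the list has exactly one *location*, which is either "$e_i$ is the root of $X_j$" or "$e_i\in X_j^-$". Every other condition has one of the forms
$$e_i\notin X_j,\qquad e_i\neq e_j,\qquad X_i\ne X_j,\qquad e_i\text{ is not a top},\qquad e_i\text{ is deep}.$$
A *pattern* is a finite disjunction of basic patterns. It *occurs* in an antimatroid if it is true there; otherwise the antimatroid *avoids* it. ∎

Conjunctions of patterns are patterns, after renaming variables and distributing. Conditions such as $|X|\ge3$, $X\not\subseteq Y$, and $X^-\not\subseteq Y$ can be written with extra atom variables. Each atom variable has only one location because an atom shared by two cones may stand for two different worlds.

**Lemma 5.2:** *Let $\Pi$ be a pattern.*

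*(a) If $\Pi$ occurs in a minor of $G$, it occurs in $G$.*

*(b) One can compute a postulate $\alpha_\Pi$ that is valid in exactly the antimatroids avoiding $\Pi$.*

*(c) One can compute a finite set $\mathcal N_\Pi$ of finite orders such that a finite order avoids $\Pi$ iff it is $\mathcal N_\Pi$-free. Every order validating $\alpha_\Pi$, finite or not, is $\mathcal N_\Pi$-free.*

**Proof:** (a) Lift each cone variable by Lemma 2.4(a). Lift each atom variable to a preimage in its location. Nonmembership and inequalities are preserved. A preimage of a non-top is a non-top, and the sets witnessing depth lift to their inverse images.

(b) Given an occurrence of a basic pattern, list its cones, the singletons of their roots, the singletons of its atoms, and the sets witnessing depth. Identify atoms that belong to the same listed sets. The quotient has at most $2^{2q+3p}$ atoms. All the listed sets are unions of fibres, so by Lemma 2.4(b) the occurrence survives.

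Let $k$ be the largest such bound for the disjuncts of $\Pi$. Let $\alpha_\Pi$ be the conjunction of $\neg\delta_H$ over all $H$ with at most $k$ atoms in which $\Pi$ occurs. Together with (a), this proves (b).

(c) An occurrence in a finite order survives in the suborder consisting of the roots, the atoms, and up to two worlds above each atom. Let $\mathcal N_\Pi$ consist of the orders with at most $k$ worlds in which $\Pi$ occurs. The first assertion follows using (a). Finally, a copy of $H\in\mathcal N_\Pi$ in any order satisfies $\delta_H$, with singletons assigned to the propositions. ∎

## 6 THE UNDECIDABILITY OF REPRESENTATION

Let $T$ be a deterministic Turing machine that runs forever from a blank two-way tape. It has a distinguished state, other than its initial state, and it *signals* whenever it is in that state.

**Theorem 6.1:** *From $T$ one can compute a postulate $\alpha_T$ and a finite set $\mathcal N_T$ of finite orders with the following properties.*

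*(a) $\alpha_T$ is a theorem of $\mathrm{AX}^M$, and is valid in exactly the $\mathcal N_T$-free orders. These have the same logic as the class $\mathcal C_T$ of finite $\mathcal N_T$-free orders.*

*(b) $\alpha_T$ axiomatizes $\mathcal C_T$ iff $T$ never signals.*

*(c) $\mathcal C_T$ is finitely axiomatizable iff $T$ signals only finitely often.*

**Corollary 6.2:**

*(a) Finite representability of postulates is $\Pi^0_1$-complete, and representability is $\Pi^0_1$-hard. Both lower bounds hold for theorems of $\mathrm{AX}^M$.*

*(b) Given a finite set $\mathcal N$ of finite orders, finite axiomatizability of the finite $\mathcal N$-free orders is $\Sigma^0_2$-complete. Finite axiomatizability of all $\mathcal N$-free orders is $\Sigma^0_2$-hard.*

**Proof:** Emptiness of a recursively enumerable set is $\Pi^0_1$-complete, and finiteness is $\Sigma^0_2$-complete [Soare 1987]. Let $T$ signal once for each new element enumerated. A postulate that axiomatizes some class also axiomatizes the class of all orders that validate it. The lower bounds now follow from Theorem 6.1.

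By Proposition 2.3(b), $\alpha$ is finitely representable iff every antimatroid validating $\alpha$ has a cover validating $\alpha$. This is $\Pi^0_1$ by Theorem 3.2. The existence of an $\mathcal N$-free cover is decidable by Lemma 2.2(a). So the criterion in Proposition 2.3(b), preceded by "for some $\alpha$", is $\Sigma^0_2$. ∎

To prove Theorem 6.1, we encode the computation in relational structures, the structures in graphs, and the graphs in antimatroids.

Describe cells $-t,\dots,t$ at time $t$ by a word $w_t$, attaching the machine's state to the scanned cell. Letter $i$ of $w_{t+1}$ is determined by letters $i-2,i-1,i$ of $w_t$, with missing letters read as blanks. So a finite transducer can write $w_0\#w_1\#w_2\#\cdots$ by reading its own output, starting from $w_0\#$. It writes one symbol for each letter read, and three symbols (the last two letters and $\#$) for each $\#$ read.

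Number positions from $0$. Let $a_n$ be the pair consisting of symbol $n$ and the transducer's state just after writing it; use its initial state for $n=0,1$. For $n\geq1$, let $p(n)$ be the position then being read. From $T$ we can compute finite tables $g,h$, with $h$ taking values in $\{0,1\}$, such that
$$p(1)=0,\qquad a_{n+1}=g(a_n,a_{p(n)}),\qquad p(n+1)=p(n)+h(a_n,a_{p(n)}).$$
Here $p(n)<n$, and $p$ takes each value at most three times. Call the possible pairs *labels*. A *signal label* is one whose symbol contains the distinguished state, and $n$ is a *signal position* if $a_n$ is a signal label. There is one signal position for each signal of $T$, and all are at least $2$.

Consider structures with binary relations $\mathsf{Next}$ and $\mathsf{Back}$, unary relations $\mathsf{Init}$ and $\mathsf{End}$, and a unary relation for each label.

- An element $x$ is a *source* if it satisfies $\mathsf{Init}$, has label $a_1$, and some $y$ with label $a_0$ satisfies $\mathsf{Next}(y,x)$ and $\mathsf{Back}(x,y)$.
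- An element is a *target* if it satisfies $\mathsf{End}$ and has a signal label.
- A pair $(x,x')$ is a *step* if $\mathsf{Next}(x,x')$ holds and there are $y,y'$ with $\mathsf{Back}(x,y)$ and $\mathsf{Back}(x',y')$ such that, for some $a,b$, the elements $x,y,x'$ have labels $a,b,g(a,b)$. We also require $y'=y$ if $h(a,b)=0$, and $\mathsf{Next}(y,y')$ if $h(a,b)=1$.

A structure is *legal* if $\mathsf{Next}$ is an injective partial function, $\mathsf{Back}$ is a partial function, no element has two labels, and no step ends at a source. An *$n$-link* is a sequence $x_1,\dots,x_n$ from a source to a target in which each $(x_i,x_{i+1})$ is a step.

**Lemma 6.3:** *In a legal structure, if a source and a target are connected by steps, taken in either direction, then there is an $n$-link for some signal position $n$.*

**Proof:** Take a shortest connecting path $x_1,\dots,x_n$. Its first step, if any, is forward, since none ends at a source. A forward step cannot be followed by a backward one, since $\mathsf{Next}$ is injective. So the path is a link.

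Let $x_0$ witness that $x_1$ is a source. By legality and induction, $x_i$ has label $a_i$ and $\mathsf{Back}(x_i,x_{p(i)})$ holds, for $1\le i\le n$. The induction uses $p(i)<i$, which ensures that the successor of $x_{p(i)}$ is $x_{p(i)+1}$. Hence $a_n$ is a signal label. ∎

For a signal position $n$, let $A_n$ have elements $0,\dots,n$. Its facts are $\mathsf{Init}(1)$, $\mathsf{End}(n)$, label $a_i$ on each $i$, and $\mathsf{Next}(i-1,i)$ and $\mathsf{Back}(i,p(i))$ for $1\le i\le n$. It is legal, and $1,\dots,n$ is its only link. Each element occurs in at most eight facts.

Next we pass to graphs. Give the relation symbols $R$ distinct numbers $\ell_R\ge4$, and let $d$ exceed them all. The *gadget* for a unary $R$ is a cycle of length $\ell_R$ with an attached path of length $d$. The far end of the path is its argument. For a binary $R$, take three consecutive vertices $c_0,c_1,c_2$ of the cycle. Attach paths of length $d$ at $c_0$ and $c_1$, ending at the first and second arguments, and attach a single edge at $c_2$.

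Every graph *describes* a structure on its vertices. In it, $R(\bar x)$ holds if the graph has a subgraph, not necessarily induced, that is a copy of the gadget for $R$ with arguments $\bar x$.

Let $H_n$ be obtained by attaching a fresh gadget to the elements of $A_n$ for each fact. It has maximum degree at most $8$ and more than $26$ edges. Its only cycles of length at most $d$ are the gadget cycles, so any copy of a gadget uses a cycle belonging to the same symbol. The attachments are then forced. In the binary case, $c_1$ is the only branch vertex on the cycle adjacent to the other two, and no long path leaves the cycle at $c_2$. Thus the only copies of gadgets are those we attached, and $H_n$ describes exactly the facts of $A_n$.

We now define the patterns. A cone is *large* if it has at least three atoms. A cone $L$ is *thin* if $|L|\ge2$ and $|Z^-\setminus L|\ge10$ for some cone $Z$. The *guard* $\Gamma$ says both that some cone $Z$ has $|Z^-|\ge21$, and that some cones $X,Y$ satisfy $X^-\not\subseteq Y$ and $Y\not\subseteq X$. In a finite order, the second part says that the order is not modular.

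F1. Some cone is both large and thin.

F2. There are three distinct thin cones.

F3. Some $X^-$ contains two distinct non-tops.

F4. Some $X^-$ contains a deep atom.

F5. Some thin $L$ and large $X$ satisfy $L^-\not\subseteq X$.

The remaining patterns all begin by asserting that there are distinct thin cones $L_0,L_1$, with roots $r_0,r_1$. The roots may be equal. An atom is *plain* if it belongs to some $Z^-$ and differs from $r_0$ and $r_1$. The *associated graph* has the large cones as vertices, with two distinct cones adjacent if some plain atom is outside both. The *associated structure* is the one this graph describes.

F6. Some large cone contains neither $r_0$ nor $r_1$.

F7. Some large cone omits nine distinct plain atoms.

F8. The associated structure is not legal.

F9. Some step $(X,Y)$ has $r_0\notin X$ and $r_1\notin Y$.

F10. Some source $X$ and target $Y$ have $r_0\notin X$ and $r_0\notin Y$.

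These are patterns in the sense of Definition 5.1. Illegality, sources, targets, and steps are all expressed from adjacency and inequality by conjunction, disjunction, and existential quantification. Each use of adjacency introduces a fresh atom variable, with its own location $Z^-$.

Let $\Pi$ be $\Gamma\wedge(\mathrm{F1}\vee\dots\vee\mathrm{F10})$, and put $\alpha_T=\alpha_\Pi$ and $\mathcal N_T=\mathcal N_\Pi$. So $\mathcal C_T$ consists of the finite orders avoiding $\Pi$. Let $\Lambda_n$ be the pattern saying that $\Gamma$ holds and that there are two distinct thin cones whose associated structure has an $n$-link.

**Lemma 6.4:** *An antimatroid has a cover in $\mathcal C_T$ iff it avoids $\Pi$ and avoids $\Lambda_n$ for every signal position $n$.*

**Proof:** For necessity, by Lemma 5.2(a) it suffices to show that no $\Lambda_n$ occurs in a member of $\mathcal C_T$. Suppose one does. Then the guard holds, so F1–F10 all fail. In an order, distinct cones have distinct roots, so $r_0\ne r_1$. Neither is the root of a large cone, by F1. By F3 and F6, every large cone omits exactly one of them. The omitted root is constant along the link by F9, but differs at its two ends by F10. This is a contradiction.

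For sufficiency, let $G$ avoid the stated patterns. If the first part of the guard fails in $G$, it fails in the chain cover. If the second part fails in $G$, it fails in the inclusion cover. In either case we have a cover in $\mathcal C_T$. So assume that the guard holds, and hence that F1–F10 fail in $G$. Fix a cone $Z_0$ with $|Z_0^-|\ge21$.

We first determine the shape of $G$. Every two-element cone is thin, as $Z_0$ shows. By F1 and F2, these are the only thin cones and there are at most two. Also by F1, a large cone omits at most nine atoms of $Z_0^-$.

If $m\in X^-$ is not a top, then $m$ is the root of a thin cone. For otherwise all cones with root $m$ are large. Two disjoint ten-element subsets of $Z_0^-\setminus\{m\}$ would then show that $m$ is deep, contrary to F4. By F3, each $X^-$ has at most one such $m$.

For thin $L$, the set $L^-$ consists of one top. By F5, this top belongs to every large cone. Minimality therefore shows that a large cone never has the same root as a thin cone.

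Define an order $P$ whose worlds are the cones of $G$.

- Singleton cones are maximal.
- The only world above a thin cone $L$ is $L^-$.
- Above a large cone $X$ are the singleton cones contained in $X$. If $X^-$ has a non-top $m$, there is also one chosen thin cone $c(X)$ with root $m$ above $X$.

This relation is transitive by F5. The root map sends ${\uparrow}X$ bijectively onto $X$, so $P$ covers $G$. Above any world there is at most one nonmaximal world, and that world has just one world above it. Thus F3 and F4 fail in $P$. For the other patterns, there are two cases.

*Case 1: no two thin cones have the same root.* Let $Q$ be the set of cones with at most two atoms. The root map is injective on $Q$, and no member of $Q$ shares its root with a large cone. So for $q\in Q$ and any cone $Y$, we have $q\in{\uparrow}Y$ iff the root of $q$ belongs to $Y$.

Every world that is above another belongs to $Q$. It follows that if ${\uparrow}L$ is thin in $P$, then $L$ is thin in $G$. Hence, in an occurrence of F1, F2, or F5–F10 in $P$, all atom variables take values in $Q$. Replacing those values by their roots, and each ${\uparrow}X$ by $X$, gives an occurrence in $G$. Since there is none, $P\in\mathcal C_T$.

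*Case 2: the thin cones $L_0\neq L_1$ have the same root $m$.* By F6, every large cone contains $m$, so each has a free choice of $c(X)\in\{L_0,L_1\}$. The associated structure of $G$ is legal, by F8. By Lemma 6.3 and our hypothesis, no source is connected to a target. Put $c(X)=L_0$ if $X$ is connected to a source by steps, and $c(X)=L_1$ otherwise.

Let $Y$ be large. Among the worlds above any given world, ${\uparrow}Y$ omits at most one thin cone and, by F7, at most eight singletons. So ${\uparrow}Y$ is not thin. The thin cones of $P$ are therefore exactly ${\uparrow}L_0$ and ${\uparrow}L_1$, and F1, F2, F5, and F6 fail in $P$.

The plain worlds of $P$ are exactly the singletons $\{t\}$ of plain atoms of $G$, and $\{t\}\in{\uparrow}Y$ iff $t\in Y$. Thus F7 fails in $P$. Also $P$ has the same associated graph as $G$, so F8 fails. Finally, $c$ is constant along steps and separates sources from targets, so F9 and F10 fail. Again $P\in\mathcal C_T$. ∎

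The next lemma shows that identifying two worlds can hide a link from $\alpha_T$.

**Lemma 6.5:** *For each signal position $n$, some antimatroid $G_n$ validates $\alpha_T$ but has no cover in $\mathcal C_T$. It acquires such a cover when any two of $n-1$ specified atoms are identified.*

**Proof:** Form an order whose maximal worlds are $t_0$, $t_1$, and the edges of $H_n$. Add $m_0\prec t_0$ and $m_1\prec t_1$. Put each vertex $v$ of $H_n$ below $m_0$, $t_0$, $t_1$, and all edges not incident with $v$. Let $G_n$ identify $m_0$ and $m_1$ as $m$. Its cones, other than singletons, are $\{m,t_0\}$, $\{m,t_1\}$, and
$$X_v=\{v,m,t_0,t_1\}\cup\{e: e\text{ is an edge not incident with }v\}.$$

We have $|X_v^-|\ge21$, and the two-element cones supply the second part of the guard. Each $X_v$ omits at most eight atoms from the union of all the sets $Z^-$. So F1, F2, and F7 fail. The only non-top in that union is $m$. It is not deep, since a set that excludes $m$ and meets $\{m,t_0\}$ must contain $t_0$. So F3 and F4 fail. Every large cone contains $m,t_0,t_1$, so F5, F6, F9, and F10 fail.

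The associated graph is $H_n$. Hence F8 fails and $\Lambda_n$ occurs. Lemmas 5.2 and 6.4 give the first assertion.

For $1\le i<n$, specify one edge $e_i$ on the cycle of the gadget for $\mathsf{Next}(i,i+1)$. Identify $e_i$ and $e_j$, where $i\ne j$. They have no common endpoint, so the new atom belongs to every large cone. The associated graph is now $H_n$ without these two edges, and the structure it describes has no link. The quotient still avoids $\Pi$, by Lemma 5.2(a). By Lemma 6.4, it has a cover in $\mathcal C_T$. ∎

**Proof of Theorem 6.1:** (a) Finite modular orders fail the guard, so all modular orders are $\mathcal N_T$-free. An order that is not modular and has a chain of $22$ worlds has a finite suborder satisfying $\Gamma$ and F3. So every $\mathcal N_T$-free order is modular or has no infinite chain.

A formula refuted in a modular order is refuted in a finite modular order, by H2. A formula refuted in an order with no infinite chain is refuted in a finite suborder, by Lemma 2.2 applied to the truth assignments. Thus the $\mathcal N_T$-free orders have the same logic as $\mathcal C_T$. In particular, they all validate $\alpha_T$. No other order does, by Lemma 5.2(c). By H2, $\alpha_T$ is a theorem of $\mathrm{AX}^M$.

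(b) If there are no signal positions, then $\alpha_T$ axiomatizes $\mathcal C_T$ by Lemma 6.4 and Proposition 2.3(b). If there is one, Lemma 6.5 shows that it does not.

(c) If there are finitely many signal positions, conjoin $\alpha_T$ with $\alpha_{\Lambda_n}$ for each of them. The result axiomatizes $\mathcal C_T$, by Lemma 6.4 and Proposition 2.3(b). If there are infinitely many, then $\mathcal C_T$ is not finitely axiomatizable, by Lemma 6.5 and Proposition 2.3(c). ∎

## 7 RELATED WORK

The closest work consists of representation theorems for particular postulates. Burgess [1981] and Kraus, Lehmann, and Magidor [1990] treat partial orders, while Lewis [1973] and Lehmann and Magidor [1992] treat total preorders. Freund [1993] represents disjunctive rationality, and Bezzazi, Makinson, and Pino Pérez [1997] study stronger rules. Interval orders and semiorders appear in [Rott 2014; Peppas and Williams 2014], and Parent and Benzmüller [2023] collect correspondences for deontic conditionals. The cases $\mathbf1+\mathbf1$, $\mathbf2+\mathbf1$, and $\mathbf2+\mathbf2$ of Theorem 4.1 are thus essentially known. We know of no earlier treatment of the others in this semantics.

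These papers mostly use a conditional $\to$. Halpern defines $\to$ from $\gg$, and conversely $\varphi\gg\psi$ is equivalent to $\neg(\varphi\to\mathit{false})\wedge(\varphi\vee\psi\to\neg\psi)$. Our results therefore apply equally to Boolean combinations of unnested conditionals, the language in which rationality postulates for default reasoning are usually stated.

Turán and Yaggie [2015] ask the general question of which classes of partial orders can be characterized by belief revision postulates, and exhibit classes that cannot. In their setting the order is on the truth assignments themselves, so the choice of a cover does not arise.

The connection between preferential reasoning and antimatroids, or dually convex geometries, is developed by Marti and Pinosio [2020] and Marti [2021]. Our cones are the *paths* of antimatroid theory, and the two standard covers come from that theory [Edelman and Jamison 1985; Korte, Lovász, and Schrader 1991]. Section 2 largely adapts this material. The selection and extension arguments of Section 3 follow the ideas behind subframe and cofinal subframe logics [Fine 1985; Zakharyaschev 1996].

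For modal logic, Thomason [1982] proved that Kripke completeness is undecidable, and Chagrova [1991] proved the undecidability of first-order definability; see also [Chagrov and Zakharyaschev 1997]. The standard modal reductions simulate a machine by derivations. That is impossible here, by Proposition 2.3(a).

Our reduction is closer to the undecidability of boundedness for Datalog [Gaifman, Mairson, Sagiv, and Vardi 1993]. We take from that subject the idea of checking a computation locally and detecting it by reachability. Colourings constrained by forbidden patterns come from [Feder and Vardi 1998], and Rydval [2024] proves related undecidability results for reducts of classes of finite structures. What is needed in addition here is Lemma 6.4, which determines the representability of every model of the postulate, including those unrelated to a computation.

## 8 CONCLUSION

Every postulate about relative likelihood expresses a first-order property of finite orders, but there is no algorithm that tells whether it captures all the consequences of that property. Nor is there one that tells whether finitely many further postulates would do so. Both difficulties occur between the logic of partial orders and the logic of total preorders. In the counterexamples of Lemma 6.5, they arise from identifying a single pair of worlds.

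Two restricted problems remain open. Our postulates count worlds, so we do not know whether undecidability persists for classes closed under replacing a world by several tied copies. We also do not know the full classification for a single forbidden suborder, of which Theorem 4.1 settles the case of two chains.
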